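# On Block Distance Based Classifiers with Estimated Groups of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block distance based classifiers compare high-dimensional observations on groups of variables. Their theory treats the groups as known, while in practice the groups are cut from an average linkage dendrogram of the training sample. We determine what this dendrogram returns, and what it does to the classifiers, for Gaussian classes with $n$ observations and $d=e^{\kappa n+o(n)}$ variables. Above a sharp threshold on the within-group correlation, almost every true group is found. Below it, and in particular for independent variables, the dendrogram is locally a complete binary tree with explicit merge heights and explicit spurious correlations. We derive the resulting limiting decision rules. For classes with close but distinct variances, estimating the groups turns a perfect classifier into a constant one, although leave-one-out validation with the blocks held fixed shows no error. Including the unlabelled test point in the clustering restores perfect classification.

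## 1 Introduction

When variables far outnumber observations, Euclidean distances concentrate, and the nearest neighbor classifier may send every test point to the least dispersed class (Hall et al., 2005). Roy et al. (2022) addressed this problem with the dissimilarity
$$h_b(\mathbf u,\mathbf v)=\frac1b\sum_{i=1}^b\gamma\big(|B_i|^{-1}\|\mathbf u_{B_i}-\mathbf v_{B_i}\|^2\big),$$
where the blocks $B_1,\dots,B_b$ partition the $d$ variables. They built two classifiers on it, bgSAVG and NN-bgMADD. For known blocks that separate the classes, they proved *perfect classification*, meaning that the misclassification probability tends to zero.

To obtain blocks from data, they cluster the variables by average linkage with dissimilarity $1-|r|$, where $r$ is the sample correlation, and cut the dendrogram at a percentile of its merge heights. In their simulations, this step does little harm even when the variables are independent. But a percentile cut returns blocks whether or not any exist. What are these blocks, and what happens when they are used together with the sample that produced them? We shall follow three problems, which are Examples 6, 2 and 5 of Roy et al., with equal class sizes.

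**Example 1** (scale). The classes are $N_d(\mathbf 0,I)$ and $N_d(\mathbf 0,0.5I)$.

**Example 2** (correlation). Both classes are Gaussian with standard normal marginals and independent groups of ten variables. The within-group correlations are $0.3$ and $0.7$.

**Example 3** (location). The classes are $N_d(\mathbf 0,I)$ and $N_d(0.25\,\mathbf 1,I)$.

We answer the question when $n^{-1}\log d\to\kappa\in(0,\infty)$, the regime in which chance correlations are of order one. For independent standard normal variables, the answer is simple. Almost all variables first form pairs, the pairs form quadruples, and so on. Clusters of size $2^{l+1}$ appear at height
$$1-\tau\Big(\frac{1+\tau}{2}\Big)^{l},\qquad \tau=\sqrt{1-e^{-2\kappa}}. \tag{1.1}$$
Within such a cluster, training points look correlated and a test point does not. This mismatch does not vanish as the classes approach each other, so it can outweigh the difference between them.

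Some related results are available. In this regime, Cai and Jiang (2012) showed that the largest chance correlation tends to $\sqrt{1-e^{-4\kappa}}$, which identifies the very first merge. Zhang (2017) studied the largest correlation with one given variable. Ling (1973) developed a null theory for single linkage. Recovery guarantees for agglomerative methods appear in Borysov et al. (2014), Ghoshdastidar et al. (2019) and Gray et al. (2023). Bunea et al. (2020) obtained minimax rates for variable clustering, up to constants, with other algorithms. These works do not describe the average linkage tree when chance correlations dominate. Mismatch between training and test points after an unsupervised fit is known for principal components (Lee et al., 2010), and Moscovich and Rosset (2022) showed that unsupervised preprocessing can bias cross-validation. We know of no analysis of this effect for variable clustering.

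Section 2 describes the dendrogram, and Section 3 gives the limits of the classifiers. Section 4 treats cross-validation and a remedy, and Section 5 states the limits of the analysis. Proofs are collected in Appendix A and notation in Appendix B.

## 2 The Dendrogram of the Variables

Let $\mathscr X_j$ consist of $n_j$ independent observations from $\mathbf F_j$, for $1\le j\le J$, and let $n=\sum_jn_j$. We assume the following throughout.

(A1) $\mathbf F_j=N_d(m_j\mathbf 1,\sigma_j^2\Sigma_j)$, where $\Sigma_j$ is block diagonal with blocks $(1-\rho_j)I_k+\rho_j\mathbf 1\mathbf 1^\top$. The quantities $k$, $m_j$, $\sigma_j>0$ and $\rho_j\in[0,1)$ are fixed.

(A2) $n\to\infty$, $n_j/n\to\pi_j>0$ and $n^{-1}\log d\to\kappa\in(0,\infty)$.

We call the true sets of $k$ variables *groups*, and the estimated sets *blocks*. Independent variables correspond to $k=1$, in which case we set $\rho_j=0$. After a translation, $\sum_j\pi_jm_j=0$. Put
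$$\nu^2=\sum_j\pi_jm_j^2,\qquad V=\nu^2+\sum_j\pi_j\sigma_j^2,\qquad t^*=\sum_j\pi_j\sigma_j^2\rho_j .$$

Let $r(i,i')$ be the correlation of two variables in the pooled sample. It is convenient to use the similarity $S(i,i')=V|r(i,i')|-\nu^2$. The *link* $S(A,B)$ between disjoint sets is the mean of $S$ over $A\times B$. Average linkage starts from singletons and repeatedly merges the two clusters with the largest link. We call this link the *level* of the merge, so that level $t$ is height $1-(\nu^2+t)/V$. A *node* is any cluster present at some stage. The *$\alpha$-cut* is the partition after $\lfloor\alpha(d-1)\rfloor$ merges, and $H_\alpha$ is the height of the last of these merges.

### 2.1 A Recursion for Spurious Correlations

Set $v_{j,0}=\sigma_j^2$. Given $v_{1,l},\dots,v_{J,l}$, define $\lambda_l>0$ and $\tau_{j,l}\in(0,1)$ by
$$\frac{\tau_{j,l}}{1-\tau_{j,l}^2}=\lambda_lv_{j,l},\qquad -\frac12\sum_j\pi_j\log(1-\tau_{j,l}^2)=\kappa. \tag{2.1}$$
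The solution is unique, because each $\tau_{j,l}$ increases from 0 to 1 with $\lambda_l$. The first equation is familiar from entropic optimal transport between Gaussians (Janati et al., 2020). Next, put
$$t_l=\sum_j\pi_jv_{j,l}\tau_{j,l},\qquad v_{j,l+1}=v_{j,l}\,\frac{1+\tau_{j,l}}2,$$
and define $2^l\times2^l$ matrices by
$$G_{j,0}=\sigma_j^2,\qquad G_{j,l+1}=\begin{pmatrix}G_{j,l}&v_{j,l}\tau_{j,l}\mathbf 1\mathbf 1^\top\\ v_{j,l}\tau_{j,l}\mathbf 1\mathbf 1^\top&G_{j,l}\end{pmatrix}.$$
The entries of $G_{j,l}$ are positive, and each row has mean $v_{j,l}$.

Informally, a cluster that chooses among $e^{\kappa n}$ partners can obtain $\kappa$ units of mutual information per observation. The next lemma shows that the link is largest when all of this information is spent on the two centroids.

**Lemma 2.1.** *The matrices $G_{j,l}$ are positive definite. Let $s=2^l$.*

*(a) Let $C_j=G_{j,l}^{1/2}U_jG_{j,l}^{1/2}$, where $\|U_j\|_{op}<1$ and $-\frac12\sum_j\pi_j\log\det(I-U_jU_j^\top)\le\kappa$. Then $s^{-1}\|\sum_j\pi_jC_j\|_F\le t_l$. Equality holds only if $C_j=\pm v_{j,l}\tau_{j,l}\mathbf 1\mathbf 1^\top$, with one sign for all $j$.*

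*(b) The sequence $t_l$ is strictly decreasing.*

*(c) If $t^*<t_0$, then $t_l^*:=\sum_j\pi_j\rho_jv_{j,l}^2/\sigma_j^2<t_l$ for all $l$.*

### 2.2 Behavior of the Dendrogram in High Dimensions

For a tuple $A$ of distinct variables, let
$$W_j(A)=n_j^{-1}\sum_{\mathbf X\in\mathscr X_j}(\mathbf X_A-m_j\mathbf 1)(\mathbf X_A-m_j\mathbf 1)^\top .$$
A tuple of $2^l$ variables is *$\eta$-regular of order $l$* if the following conditions hold.

- Its variables come from distinct groups.
- In each class $j$, their sample means are within $\eta$ of $m_j$.
- Each $W_j(A)$ is entrywise within $\eta$ of $DG_{j,l}D$. Here $D$ is a diagonal matrix of signs common to all classes, and $D=I$ if $\nu>0$.

A set is regular if one of its orderings is. We write w.h.p. for "with probability tending to one".

**Theorem 2.2.** *(a) Suppose that $t^*<t_0$, and fix $L$. There is a sequence $\eta_n\to0$ such that, w.h.p., all but $\eta_nd$ variables lie in nodes of size $2^L$ whose subtrees are complete binary trees. In these subtrees, each node of size $2^l$ is $\eta_n$-regular of order $l$ and, for $l\ge1$, is formed at a level within $\eta_n$ of $t_{l-1}$.*

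*(b) Suppose that $t^*>t_0$. Then all but $o_P(d)$ of the groups are nodes.*

The transition is thus all or nothing. Below the threshold, for every fixed $K$, only $o_P(d)$ groups have even two members in a common node of size at most $K$.

For $0\le\alpha<1$, choose $l$ with $2^{-l-1}<1-\alpha\le2^{-l}$, and set
$$w_{l+1}=\frac{2^{-l}}{1-\alpha}-1,\qquad w_l=1-w_{l+1},\qquad w_p=0\ \text{ for other } p.$$

**Corollary 2.3.** *Suppose that $t^*<t_0$. For some $\eta_n\to0$, the proportion of blocks in the $\alpha$-cut that are $\eta_n$-regular of order $p$ tends in probability to $w_p$. If $1-\alpha<2^{-l}$, then $H_\alpha\to1-(\nu^2+t_l)/V$ in probability.*

At $\alpha=0.9$, for instance, three quarters of the blocks have 8 variables and one quarter have 16. For equal variances, $\tau_{j,l}=\sqrt{1-e^{-2\kappa}}$, which gives (1.1).

In Example 2, $t^*=0.5$, and the groups are found up to $d=(4/3)^{n/2+o(n)}$. This is the square of the dimension at which the largest chance correlation reaches $0.5$. In Example 1, (2.1) gives $\tau_{1,l}>\tau_{2,l}$. Although the clustering ignores the labels, it creates a difference between the correlations of the two training classes.

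## 3 Classifiers Based on Estimated Groups

The bgSAVG classifier assigns $\mathbf Z$ to the class $j$ that minimizes
$$\frac1{n_j}\sum_{\mathbf X\in\mathscr X_j}h_b(\mathbf Z,\mathbf X)-\frac1{2n_j(n_j-1)}\sum_{\mathbf X\ne\mathbf X'\in\mathscr X_j}h_b(\mathbf X,\mathbf X').$$
The NN-bgMADD classifier uses the label of the training point $\mathbf X$ that minimizes
$$\frac1{n-1}\sum_{\mathbf X'\ne\mathbf X}|h_b(\mathbf Z,\mathbf X')-h_b(\mathbf X,\mathbf X')|.$$
Roy et al. also allow an outer transformation of $h_b$, which we take to be the identity, as in their experiments. From now on we assume:

(A3) $\gamma(t)=\int(1-e^{-ut})\Lambda(du)$ for a nonzero measure $\Lambda$ on $(0,\infty)$, and $x\mapsto\gamma(x^2)$ is Lipschitz.

All three of their choices, $1-e^{-t}$, $\log(1+t)$ and $\sqrt t/2$, satisfy (A3).

### 3.1 Behavior of the Classifiers in High Dimensions

Let $\hat{\mathbf F}_j$ be the Gaussian law with the mean and covariance of the empirical distribution of $\mathscr X_j$. With the blocks held fixed, write $\bar h(\mathbf F,\mathbf F')=\mathrm E\,h_b(\mathbf U,\mathbf U')$ for independent $\mathbf U\sim\mathbf F$ and $\mathbf U'\sim\mathbf F'$.

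**Lemma 3.1.** *Let the blocks be any function of the pooled correlation matrix, with $b\ge cd$ for a constant $c>0$. Let $\mathbf Z\sim\mathbf F_j$ be independent of the training sample. Uniformly over distinct $\mathbf X\in\mathscr X_j$ and $\mathbf X'\in\mathscr X_{j'}$,*
$$h_b(\mathbf X,\mathbf X')=\bar h(\hat{\mathbf F}_j,\hat{\mathbf F}_{j'})+o_P(1),\qquad h_b(\mathbf Z,\mathbf X')=\bar h(\mathbf F_j,\hat{\mathbf F}_{j'})+o_P(1).$$

Let $\Psi(m,\Gamma)=\mathrm E\,\gamma(\|\mathbf Y\|^2/s)$ for $\mathbf Y\sim N_s(m\mathbf 1,\Gamma)$. A Gaussian integral gives
$$\Psi(m,\Gamma)=\int\Big[1-\frac{\exp\{-(u/s)\,m^2\,\mathbf 1^\top(I+2u\Gamma/s)^{-1}\mathbf 1\}}{\det(I+2u\Gamma/s)^{1/2}}\Big]\Lambda(du). \tag{3.1}$$
Define
$$\tilde h(j,j')=\sum_pw_p\Psi(m_j-m_{j'},G_{j,p}+G_{j',p}),\qquad \tilde h^*(j,j')=\sum_pw_p\Psi(m_j-m_{j'},\sigma_j^2I+G_{j',p}).$$

**Theorem 3.2.** *Let the blocks be the $\alpha$-cut.*

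*(a) If $t^*>t_0$, $0<\alpha\le1-1/k$ and the $\mathbf F_j$ are distinct, then both classifiers are perfect.*

*(b) If $t^*<t_0$ and $0\le\alpha<1$, then the two distances in Lemma 3.1 converge in probability, uniformly, to $\tilde h(j,j')$ and $\tilde h^*(j,j')$. Hence, w.h.p., bgSAVG and NN-bgMADD assign $\mathbf Z\sim\mathbf F_j$ to*
$$\arg\min_{j'}\big\{\tilde h^*(j,j')-\tfrac12\tilde h(j',j')\big\}\quad\text{and}\quad\arg\min_{j'}\sum_i\pi_i|\tilde h^*(j,i)-\tilde h(j',i)|,$$
*respectively, whenever the minimizer is unique.*

At $\alpha=0$ we have $\tilde h^*=\tilde h$, and both classifiers are perfect if the pairs $(m_j,\sigma_j)$ are distinct. For $\alpha>0$, a test point no longer resembles the training points of its own class.

### 3.2 Comparison with the Classifiers without Grouping

**Theorem 3.3.** *Consider the classes $N_d(\mathbf 0,\sigma^2I)$ and $N_d(\mathbf 0,(1+\delta)\sigma^2I)$. Fix $\kappa$, $\pi_1$ and $\alpha\in(0,1)$, and use the $\alpha$-cut.*

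*(a) For every $\sigma$ and all sufficiently small fixed $\delta>0$, NN-bgMADD assigns a test point from either class to the class with larger variance, w.h.p.*

*(b) Let $\gamma(t)=1-e^{-t}$. For every $\sigma$ outside a discrete set and all sufficiently small fixed $\delta>0$, bgSAVG assigns a test point from either class to one and the same class, w.h.p.*

So estimating the groups brings back the kind of failure that these classifiers were designed to remove.

The variances need not be very close. In Example 1, take $\alpha=1/2$ and $\gamma(t)=1-e^{-t}$. As $\kappa\to\infty$, $G_{j,1}\to\sigma_j^2\mathbf 1\mathbf 1^\top$, and (3.1) gives
$$\big(1-\tilde h(j,j')\big)\to\begin{pmatrix}5^{-1/2}&4^{-1/2}\\4^{-1/2}&3^{-1/2}\end{pmatrix},\qquad \big(1-\tilde h^*(j,j')\big)\to\begin{pmatrix}8^{-1/2}&6^{-1/2}\\5.25^{-1/2}&3.75^{-1/2}\end{pmatrix}.$$
The NN-bgMADD scores of classes 1 and 2 are then about $(0.093,0.158)$ for a point from class 1, and $(0.014,0.062)$ for a point from class 2. For all large $\kappa$, both points go to class 1. The simulations of Roy et al. for this example have $n^{-1}\log d<0.07$, so they do not conflict with this conclusion.

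In Example 3, the matrices $G_{j,p}$ do not depend on $j$, and (3.1) is increasing in $|m|$. Hence bgSAVG stays perfect for every $\kappa$ and every $\alpha<1$. In Example 2, both classifiers are perfect for $0<\alpha\le0.9$ when $\kappa<\frac12\log(4/3)$. When $\kappa$ exceeds this value, the two classes have equal limiting scores.

## 4 Practical Implementation of Variable Clustering

Roy et al. choose $\alpha$ by leave-one-out cross-validation. It matters whether the held-out point takes part in the clustering, and the same observation suggests a remedy.

**Theorem 4.1.** *Suppose that the pairs $(m_j,\sigma_j)$ are distinct. Consider any rule that maps a correlation matrix to $b\ge cd$ blocks, such as an $\alpha$-cut with $\alpha<1$.*

*(a) If the blocks are computed once from the full training sample, then w.h.p. the leave-one-out error of both classifiers is exactly zero.*

*(b) If the blocks are computed from the training sample together with the unlabelled test point, then both classifiers are perfect.*

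In the setting of Theorem 3.3, validation with fixed blocks thus gives the same score to the perfect classifier at $\alpha=0$ and to the constant one. The dendrogram should either be recomputed in each fold or include the test point. Part (b) holds on both sides of the threshold, at the cost of one clustering per test point.

## 5 Concluding Remarks

We have described the dendrogram at all bounded cluster sizes when chance correlations dominate, located the threshold at which true groups take over, and derived the effect on both classifiers. Our proofs use Gaussianity and $n\to\infty$. They allow arbitrarily large $\kappa$, but not fixed $n$. They do not cover the boundary $t^*=t_0$, or decide between classes with equal limiting scores, as in Example 2 for large $\kappa$. The results are asymptotic, and we report no simulations.

## Appendix A. Proofs and Mathematical Details

**Proof of Lemma 2.1.** We drop $j$ when the class is fixed. By induction, $G_l\mathbf 1=2^lv_l\mathbf 1$, and the other eigenvalues of $G_l$ are $2^pv_p(1-\tau_p)$ for $p<l$. All are positive, and the eigenvectors can be chosen independently of $j$. Let $\theta$ be the largest of these other eigenvalues divided by $2^lv_l$, with $\theta=0$ if $l=0$.

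We first show that $\theta\le1-\tau_l^2$. Since $v_{j,p+1}>v_{j,p}/2$, we have $\lambda_{p+1}\le2\lambda_p$. Otherwise every $\tau_{j,p+1}$ would exceed $\tau_{j,p}$, contrary to (2.1). Now consider
$$a_p=2^pv_p(1-\tau_p^2)=2^p\tau_p/\lambda_p .$$
The first expression gives $a_{p+1}\ge a_p$ when $\tau_{p+1}\le\tau_p$, and the second gives it otherwise. Hence $2^pv_p(1-\tau_p)\le a_p\le a_l$, as required.

(a) Write $v,\tau,\lambda$ for $v_l,\tau_l,\lambda_l$. Let $u_1\ge u_2\ge\cdots$ be the singular values of $U$. Put $R=\sum_{i\ge2}u_i^2$ and $\mathcal I=-\frac12\log\det(I-UU^\top)$. The singular values $\varsigma_i$ of a product satisfy
$$\sum_i\varsigma_i(XYZ)^2\le\sum_i\varsigma_i(X)^2\varsigma_i(Y)^2\varsigma_i(Z)^2$$
(Horn and Johnson, 1991, Section 3.3). Using this, (2.1) and $\sqrt x\le(x+\tau^2)/(2\tau)$, we get
$$\frac\lambda s\|C\|_F\le\lambda v\sqrt{u_1^2+\theta^2R}\le\frac{u_1^2+\theta^2R+\tau^2}{2(1-\tau^2)}.$$
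Concavity of the logarithm gives
$$-\mathcal I\le\frac12\log(1-\tau^2)+\frac{\tau^2-u_1^2}{2(1-\tau^2)}-\frac R2 .$$
Adding the two inequalities,
$$\frac\lambda s\|C\|_F-\mathcal I\le\lambda v\tau+\frac12\log(1-\tau^2)-\frac R2\Big(1-\frac{\theta^2}{1-\tau^2}\Big).$$
The last bracket is positive. Averaging over $j$ with weights $\pi_j$ and applying the triangle inequality proves the bound.

Equality forces $R=0$, $u_1=\tau$ and $\|C\|_F=sv\tau$ in every class. Since $\theta<1$, both singular vectors of $U$ are then proportional to $\mathbf 1$. Equality in the triangle inequality forces a common sign.

(b) Taking $U_j=u_j\mathbf 1\mathbf 1^\top/s$ in (a) shows that $t_l$ is the maximum of $\sum_j\pi_jv_{j,l}u_j$ subject to $-\frac12\sum_j\pi_j\log(1-u_j^2)\le\kappa$. Each $v_{j,l}$ is strictly decreasing in $l$, so $t_l$ is too.

(c) Put $x_j=\rho_jv_{j,l}/\sigma_j^2\in[0,1]$ and $g_j=(1+\tau_{j,l})/2$. By the characterization in (b),
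$$t_{l+1}-t^*_{l+1}\ge\sum_j\pi_jv_{j,l}\,g_j(\tau_{j,l}-g_jx_j)\ge\frac12\sum_j\pi_jv_{j,l}(\tau_{j,l}-x_j)=\frac{t_l-t_l^*}2 .$$
The second inequality holds termwise, since it is linear in $x_j$ and true at $x_j=0$ and $x_j=1$. As $t_0^*=t^*$, induction completes the proof. ∎

For a tuple with population covariance matrices $\Gamma_j$, and an array $W=(W_1,\dots,W_J)$, define
$$\mathcal D(W)=\sum_j\pi_j\,\mathrm{KL}\big(N(\mathbf 0,W_j)\,\|\,N(\mathbf 0,\Gamma_j)\big).$$
By Cramér's theorem (Dembo and Zeitouni, 1998), $W(A)$ satisfies a large deviation principle with speed $n$ and rate function $\mathcal D$. This function has compact level sets.

Expanding the pooled covariance gives the following. For two variables whose class means and variances are within a small $\eta$ of the true values,
$$S(i,i')=\Big|\nu^2+\sum_j\pi_jW_j(i,i')\Big|-\nu^2+O(\eta)+o(1), \tag{A.1}$$
where $W_j(i,i')$ denotes the corresponding off-diagonal entry.

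**Lemma A.1.** *Fix $P$. There is a sequence $\eta_n\to0$ such that, w.h.p., one can delete at most $\eta_nd$ variables so that the remaining ones, called ordinary, have two properties.*

*(i) Their class means are within $\eta_n$ of the $m_j$.*

*(ii) If a tuple $A$ of at most $P$ ordinary variables meets $g$ groups, then $W(A)$ is within $\eta_n$ of the set $\{W:\mathcal D(W)\le(g-1)\kappa\}$.*

**Proof.** Fix $\eta>0$. On the closed set of arrays at distance at least $\eta$ from this level set, $\inf\mathcal D>(g-1)\kappa$. There are finitely many patterns of group membership, and $O(d^g)$ tuples for each. So the expected number of violating tuples is at most $de^{-cn}$ for some $c>0$ and all large $n$. Delete their variables, and also all variables with a class mean off by more than $\eta$. The expected number deleted is $o(d)$. Apply Markov's inequality and let $\eta\to0$ slowly. ∎

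Taking $g=1$ shows that ordinary variables have asymptotically correct variances and within-group covariances. We use $P=3\cdot2^L$. The next lemma holds along arbitrary sequences of tuples and of outcomes in the event of Lemma A.1, so its conclusions are uniform.

**Lemma A.2.** *Suppose that $t^*<t_0$. Let $A,B,C$ be disjoint tuples of ordinary variables, each $o(1)$-regular of order $l\le L$.*

*(a) We have $\limsup S(A,B)\le t_l$. If $S(A,B)\to t_l$, then $A\cup B$ is $o(1)$-regular of order $l+1$.*

*(b) The three links among $A,B,C$ cannot all tend to $t_l$.*

**Proof.** It suffices to consider subsequences on which the signs and group patterns are constant and the arrays converge to some $W$. Let $\mathbf Y$ be centered Gaussian with covariance $W_j$ in class $j$. All divergences and mutual informations below are averaged over classes with weights $\pi_j$. Write $T(M)$ for the value of $\mathcal D$ on a subtuple $M$.

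Let $s=2^l$. Since $\det G_{j,l+1}=(1-\tau_{j,l}^2)(\det G_{j,l})^2$, we have $T(A)=T(B)=(s-1)\kappa$.

Suppose first that $A$ and $B$ share no group. Lemma A.1 gives
$$T(A)+T(B)+I(\mathbf Y_A;\mathbf Y_B)=T(A\cup B)\le(2s-1)\kappa,$$
so $I(\mathbf Y_A;\mathbf Y_B)\le\kappa$. Let $C_j$ be the cross-covariance matrices after removing the signs $D$. They satisfy the hypothesis of Lemma 2.1(a). By (A.1) and the Cauchy–Schwarz inequality,
$$\lim S(A,B)\le s^{-1}\Big\|\sum_j\pi_jC_j\Big\|_F\le t_l .$$
In the case of equality, $C_j=\pm v_{j,l}\tau_{j,l}\mathbf 1\mathbf 1^\top$. If $\nu>0$, the sign is positive, because $|\nu^2-t_l|-\nu^2<t_l$. So $A\cup B$ is regular. This case does not use $t^*<t_0$.

Suppose next that they share $q\ge1$ groups, represented by matched tuples $M\subset A$ and $M'\subset B$. Let $\Delta$ be the conditional divergence of the law of $\mathbf Y_{M'}$ given $\mathbf Y_A$ from $N(\rho_j\mathbf Y_M,\sigma_j^2(1-\rho_j^2)I)$. The chain rule gives
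$$T(A\cup B)=T(A)+\Delta+T(B)-T(M')+I(\mathbf Y_A;\mathbf Y_{B\setminus M'}\mid\mathbf Y_{M'}).$$
Lemma A.1 with $g=2s-q$ therefore yields
$$\Delta+I(\mathbf Y_A;\mathbf Y_{B\setminus M'}\mid\mathbf Y_{M'})+\{(q-1)\kappa-T(M')\}\le0 .$$
The last term is nonnegative by Lemma A.1 applied to $M'$, so all three terms vanish.

From $\Delta=0$ we get $W_j(M')=\rho_j^2W_j(M)+(1-\rho_j^2)\sigma_j^2I$. Concavity of $\log\det$ then gives
$$(q-1)\kappa=T(M')\le(\max_j\rho_j^2)\,T(M)\le(\max_j\rho_j^2)(q-1)\kappa,$$
so $q=1$. Write $M=\{i\}$ and $M'=\{i'\}$. Since the first two terms vanish,
$$W_j(u,u')=\rho_jW_j(u,i)W_j(i',u')/\sigma_j^2\qquad(u\in A,\ u'\in B).$$
The rows of $G_{j,l}$ are positive with mean $v_{j,l}$. Hence $\lim S(A,B)\le t_l^*<t_l$, which proves (a).

For (b), suppose that all three links tend to $t_l$. Then no groups are shared, and each pairwise mutual information equals $\kappa$. Thus
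$$T(A\cup B\cup C)=(3s-1)\kappa+I(\mathbf Y_B;\mathbf Y_C\mid\mathbf Y_A),$$
and Lemma A.1 forces the last term to vanish. But given $\mathbf Y_A$, the signed centroids of $\mathbf Y_B$ and $\mathbf Y_C$ have covariance $v_{j,l}(\pm\tau_{j,l}\pm\tau_{j,l}^2)\ne0$. This is a contradiction. ∎

The next lemma supplies the merges. Its proof combines the blowing-up idea of Ahlswede et al. (1976) with a union bound over small subfamilies, in the spirit of Kleitman and Winston (1982).

**Lemma A.3.** *For each $l$ and $\epsilon>0$, there is an $\eta>0$ such that, w.h.p., every family of at least $\epsilon d$ disjoint $\eta$-regular tuples of order $l$ contains two with link at least $t_l-\epsilon$.*

**Proof.** Let $s=2^l$ and fix a small $\delta\in(0,\kappa)$. Attach to each tuple a sign matrix $D$. Let $\mathcal R$ be the set of signed tuples from distinct groups that satisfy the condition on $W_j(A)$ in the definition of regularity. For small $\eta$ and large $n$, Cramér's theorem gives $\mathrm E|\mathcal R|\le de^{\delta n}$.

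Let $y_j(A)\in\mathbb R^{n_j}$ be the unit vector proportional to $\big(\mathbf 1^\top D(\mathbf X_A-m_j\mathbf 1)\big)_{\mathbf X\in\mathscr X_j}$. By (A.1), regular tuples satisfy
$$S(A,B)\ge\sum_j\pi_jv_{j,l}\langle y_j(A),y_j(B)\rangle-O(\eta)-o(1). \tag{A.2}$$
Given $A\in\mathcal R$, rotation invariance shows that $y(A)=(y_j(A))_j$ has the uniform law $\mu$ on the product of the $J$ spheres.

Call tuples *separate* if no two meet a common group. Separate tuples are independent. So, for a fixed set $E$,
$$\mathrm P\{N\text{ separate members of }\mathcal R\text{ have }y(A)\in E\}\le\frac{(de^{\delta n}\mu(E))^N}{N!}. \tag{A.3}$$

Put $\mathrm{Cap}(y)=\{y':\langle y_j,y_j'\rangle\ge\tau_{j,l}\text{ for all }j\}$. By (2.1), its measure is $e^{-\kappa n+o(n)}$. Call $y$ *crowded* if $N_1=\lceil e^{2\delta n}\rceil$ separate members of $\mathcal R$ have $y(A)\in\mathrm{Cap}(y)$. By (A.3), a fixed $y$ is crowded with probability at most $e^{-N_1}$. By Fubini's theorem and Markov's inequality, the crowded set has measure at most $d^{-2}$, w.h.p.

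On this event, take any list of $M=\lceil de^{-\delta n}\rceil$ separate members of $\mathcal R$. Their caps cover a set of measure at least
$$M(e^{-\kappa n+o(n)}-d^{-2})/N_1\ge e^{-4\delta n}.$$
Sets $E,E'$ at distance $x$ in this product of spheres satisfy $\mu(E)\mu(E')\le e^{-cnx^2}$, where $c>0$ depends only on the $\pi_j$ (Ledoux, 2001). So, for a constant $K$ not depending on $\delta$, the points farther than $K\sqrt\delta$ from all these caps have measure at most $e^{-4\delta n}$. Call this set of points the *hole* of the list.

Now fix a list of $M$ signed tuples, and condition on the groups it meets. Suppose that its hole has measure at most $e^{-4\delta n}$, and put $N_2=\lceil d/n\rceil$. By (A.3), the probability that $N_2$ separate members of $\mathcal R$ from the other groups fall in the hole is at most $e^{-N_2}$. There are at most $(2d)^{sM}=e^{o(N_2)}$ lists, so w.h.p. this happens for none of them.

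A family of $\epsilon d$ disjoint tuples contains at least $\epsilon d/(sk)\ge M+N_2$ separate ones. Use $M$ of them as a list. One of the others, $B$, lies outside its hole. So some $A$ in the list has $\langle y_j(A),y_j(B)\rangle\ge\tau_{j,l}-K\sqrt\delta$ for all $j$. The result follows from (A.2) on choosing $\delta$, and then $\eta$, small enough. ∎

The levels of successive merges are nonincreasing, because $S(A\cup B,C)$ is an average of $S(A,C)$ and $S(B,C)$. Let $\Pi(t)$ be the partition after all merges of level at least $t$. Distinct clusters of $\Pi(t)$ have link less than $t$.

**Lemma A.4.** *Let $t,c>0$. Suppose that a cluster of $\Pi(t)$ consists of at least two disjoint nodes of equal size, containing $N$ variables in all, and of $a$ other variables. If the mean link between these nodes is at most $t-c$, then $N\le\max(1,8V/c)\,a$.*

**Proof.** Consider the pairs of variables in the cluster that do not lie inside one of the given nodes. They are partitioned by merges of level at least $t$, so their mean similarity is at least $t$. At least $N^2/4$ of them join two of the nodes. At most $a(a+N)$ involve one of the other variables, and these have $S\le V$. Hence $cN^2/4\le Va(a+N)$, which implies the claim. ∎

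**Proof of Theorem 2.2.** (a) We use induction on the order, keeping only nodes made of ordinary variables. Lemma A.1 gives order 0. Assume the assertion for order $l$. Call its nodes *units*, and call the remaining $o(d)$ variables *strays*.

By Lemma A.2, there is a $c\in(0,t_l)$ such that, for large $n$, the mean link among any three units is at most $t_l-2c$. By averaging, the same bound holds for any larger number of units.

Fix $\epsilon\in(0,c)$ and put $t=t_l-\epsilon$. By Lemma 2.1(b), all units are formed above level $t$. So each cluster of $\Pi(t)$ is a union of units and strays. Lemma A.4 has two consequences.

- A cluster without strays has at most two units.
- A cluster with $a\ge1$ strays has $O(a)$ variables, uniformly in $\epsilon$. These clusters therefore cover $o(d)$ variables.

Clusters consisting of one unit have pairwise links below $t$. By Lemma A.3, there are fewer than $\epsilon d$ of them, w.h.p.

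Let $\epsilon\to0$ slowly. Then all but $o(d)$ variables lie in nodes formed from two units at a level of at least $t_l-o(1)$. By Lemma A.2(a), these nodes are $o(1)$-regular of order $l+1$, and their levels are $t_l+o(1)$.

(b) Take the ordinary variables as units and the others as strays. Two units have similarity $t^*+o(1)$ if they are in the same group. Otherwise their similarity is at most $t_0+o(1)$, by the first case in the proof of Lemma A.2.

In a set of units meeting at least two groups, a fraction at least $1/k$ of the pairs join different groups. Apply Lemma A.4 with $t=t^*-(t^*-t_0)/(2k)$. It follows that clusters of $\Pi(t)$ without strays lie within one group, and that clusters with strays cover $o(d)$ variables. A group that avoids the latter clusters is a union of clusters. It is a single cluster, since two of its parts would have link $t^*+o(1)>t$. ∎

**Proof of Corollary 2.3.** Apply Theorem 2.2(a) with $L=l+2$. The partition $\Pi((t_l+t_{l+1})/2)$ has $2^{-l-1}d+o(d)$ clusters, so the $\alpha$-cut refines it. Apart from $o(d)$ variables, the cut thus consists of regular nodes from the complete subtrees.

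Since the $t_p$ are distinct, at most two consecutive orders occur among these nodes. Their mean size tends to $1/(1-\alpha)$, which determines the proportions $w_p$. If $1-\alpha<2^{-l}$, both orders $l$ and $l+1$ occur, so the cut is at level $t_l+o(1)$. ∎

**Proof of Lemma 3.1.** We use the near-normality of random projections (Diaconis and Freedman, 1984). By (A3) and the Cauchy–Schwarz inequality, $h_b$ is $O(d^{-1/2})$-Lipschitz in each argument. Let $R_j$ be the centered $n_j\times d$ data matrix of class $j$. Since $\|\Sigma_j\|_{op}\le k$ and $n\le d$, we have $\|R_j\|_{op}=O(\sqrt d)$, w.h.p.

Replace $R_j$ by $O_jR_j$, where the $O_j$ are independent and uniform among orthogonal matrices fixing $\mathbf 1$. This preserves the law of the data, the blocks and each $\hat{\mathbf F}_j$. Condition on the original data. Row $a$ of class $j$ is now
$$\bar{\mathbf X}_j+R_j^\top O_j^\top Q_je_a,\qquad Q_j=I-\mathbf 1\mathbf 1^\top/n_j .$$
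So the distance between two rows is an $O(1)$-Lipschitz function of the two corresponding vectors $O_j^\top Q_je_a$.

For $a\ne a'$, the vectors $Q_je_a$ and $Q_je_{a'}$ are within $O(1/n)$ of an orthonormal pair. The Gram–Schmidt construction therefore couples the two rotated vectors with independent $N(\mathbf 0,Q_j/n_j)$ vectors. For each fixed $\epsilon>0$, the coupling error exceeds $\epsilon$ with probability $e^{-\Omega(n)}$. The same holds for rows from different classes.

With the Gaussian vectors substituted, the two rows are independent with laws $\hat{\mathbf F}_j$ and $\hat{\mathbf F}_{j'}$. By Gaussian concentration, their distance differs from its mean by more than $\epsilon$ with probability $e^{-\Omega(n)}$. A union bound over at most $n^2$ pairs gives the first assertion. The second follows in the same way, since $\mathbf Z$ is an $O(1)$-Lipschitz image of an independent standard Gaussian vector. ∎

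We record three facts for the remaining proofs.

(F1) Any $o(d)$ blocks contribute $o_P(1)$ to $\bar h$. Indeed, by (A3) and the Cauchy–Schwarz inequality, $N$ blocks contribute $O(b^{-1})(N\,\mathrm E\|\mathbf U-\mathbf U'\|^2)^{1/2}=O_P(\sqrt{N/d})$.

(F2) The quantity $\bar h(\mathbf F,\mathbf F')-\frac12\{\bar h(\mathbf F,\mathbf F)+\bar h(\mathbf F',\mathbf F')\}$ is an average over blocks of energy distances. Under (A3), each is nonnegative, and vanishes only if the two block laws agree (Baringhaus and Franz, 2010). For Gaussian block laws, it is continuous in the parameters.

(F3) Suppose that all distances among the training points and the point to be classified are uniformly $a(j,j')+o_P(1)$, where $j,j'$ are their classes and $a$ is symmetric and $O_P(1)$. Suppose also that, w.h.p., $a(j,j')-\frac12\{a(j,j)+a(j',j')\}\ge c>0$ for $j\ne j'$. Then both classifiers are correct w.h.p., by the argument of Roy et al. The bgSAVG margin is at least $c-o_P(1)$. The NN-bgMADD score is $o_P(1)$ within the true class, and at least $2c\min_j\pi_j-o_P(1)$ outside it.

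**Proof of Theorem 3.2.** (a) The partition $\Pi(t)$ in the proof of Theorem 2.2(b) has $d/k+o(d)$ clusters. The $\alpha$-cut either refines it or is obtained from it by $o(d)$ merges. So all but $o(d)$ variables lie in blocks of ordinary variables contained in one group. On these blocks, the parameters of $\hat{\mathbf F}_j$ converge uniformly to those of $\mathbf F_j$.

Since $\sum_i(|B_i|-1)=\alpha d+O(1)$, at least $\alpha d/k-o(d)$ of these blocks have two or more variables. Distinct $\mathbf F_j$ have distinct laws on every such block. Lemma 3.1 and (F1)–(F3) now apply with $a(j,j')=\bar h(\mathbf F_j,\mathbf F_{j'})$.

(b) On a regular block of order $p$, the parameters of $\hat{\mathbf F}_j$ are within $o(1)$ of $(m_j\mathbf 1,DG_{j,p}D)$. The law of $\mathbf F_j$ on this block is $N(m_j\mathbf 1,\sigma_j^2I)$, because its variables come from distinct groups. The signs do not affect expected distances, since $D\ne I$ only when all $m_j$ are zero. Corollary 2.3, Lemma 3.1 and (F1) give the limits. Substituting them in the two classifiers gives the decision rules. ∎

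**Proof of Theorem 3.3.** Here $t^*=0$, so Theorem 3.2(b) applies. By induction, $v_{2,p}\ge(1+\delta)v_{1,p}$ and $\tau_{2,p}>\tau_{1,p}$. Also,
$$v_{j,p}(1-\tau_{j,p})=\frac{\tau_{j,p}}{\lambda_p(1+\tau_{j,p})}.$$
The eigenvalues found in the proof of Lemma 2.1 then show that $G_{2,p}-G_{1,p}$ is positive definite. By (3.1),
$$\tilde h(2,i)>\tilde h(1,i),\qquad i=1,2. \tag{A.4}$$

(a) At $\delta=0$, write $G$ for the common matrix of some order $p\ge1$. Its eigenvalues have mean $\sigma^2$ and are not all equal. By strict concavity of $\log\det$, for every $c>0$,
$$\det\{I+c(\sigma^2I+G)\}\ge\{\det(I+2c\sigma^2I)\det(I+2cG)\}^{1/2}>\det(I+2cG).$$
Since $\alpha>0$, some order $p\ge1$ has positive weight. So (3.1) gives $\tilde h^*>\tilde h$ at $\delta=0$.

By continuity, for small $\delta$, every $\tilde h^*(j,i)$ exceeds every $\tilde h(j',i)$. The absolute values in the limiting NN-bgMADD score can then be dropped. The rule maximizes $\sum_i\pi_i\tilde h(j',i)$ over $j'$, whatever the true class. By (A.4), it chooses class 2.

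(b) The $\tau_{j,p}$ do not depend on $\sigma$, and they are smooth in $\delta$ by the implicit function theorem. Write
$$G_{1,p}=\sigma^2\{A_p+O(\delta)\},\qquad G_{2,p}-G_{1,p}=\sigma^2\{\delta\dot A_p+O(\delta^2)\}.$$
The matrix $A_p$ has unit diagonal and positive entries. The off-diagonal entries of $\dot A_p$ are positive, since $v_{2,q}\tau_{2,q}-v_{1,q}\tau_{1,q}\ge\delta v_{1,q}\tau_{1,q}$.

Put $f(M)=(\det M)^{-1/2}M^{-1}$. By differentiating (3.1), the limiting score of class 2 minus that of class 1 is $\delta\beta(\sigma)+O(\delta^2)$ for a test point from either class, where
$$\beta(\sigma)=\sigma^2\sum_p\frac{w_p}{2^p}\operatorname{tr}\Big[\dot A_p\Big\{f\big(I+2^{1-p}\sigma^2(I+A_p)\big)-f\big(I+2^{2-p}\sigma^2A_p\big)\Big\}\Big].$$
The two arguments of $f$ have equal traces. So, as $\sigma\to0$,
$$\beta(\sigma)=2\sigma^4\sum_pw_p4^{-p}\operatorname{tr}[\dot A_p(A_p-I)]+O(\sigma^6),$$
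and the leading coefficient is positive. Thus $\beta$ is real analytic and not identically zero, so its zeros form a discrete set. Elsewhere, for small $\delta$, the decision depends only on the sign of $\beta(\sigma)$. ∎

**Proof of Theorem 4.1.** At least $b/2$ blocks have size at most $2/c$. By the law of large numbers, all but $o_P(d)$ of them contain only variables whose class means and variances are within a small fixed distance of the true values. On such blocks, the parameters of $\hat{\mathbf F}_j$ and $\hat{\mathbf F}_{j'}$, for $j\ne j'$, range over a compact set on which the two laws are distinct. By (F2), the array $a(j,j')=\bar h(\hat{\mathbf F}_j,\hat{\mathbf F}_{j'})$ satisfies the separation condition in (F3).

Lemma 3.1 is uniform over training pairs. So (F3) applies to all held-out points at once, which proves (a).

For (b), condition on the class of $\mathbf Z$. The enlarged sample satisfies (A1) and (A2), and its blocks do not depend on the labels. Classifying $\mathbf Z$ is then one of the leave-one-out problems covered by (a). ∎

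## Appendix B. Notations

| Symbol | Meaning |
|---|---|
| $\kappa$ | limit of $n^{-1}\log d$ |
| $k$, $b$ | size of a true group, number of estimated blocks |
| $t^*$, $t_l$ | true within-group similarity, level of spurious merges |
| $G_{j,l}$ | apparent class-$j$ covariance of a block of size $2^l$ |
| $w_p$ | limiting proportion of blocks of size $2^p$ |
| $\tilde h$, $\tilde h^*$ | limiting training–training and test–training distances |
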